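# Source Localization from Rotated Singular Values Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how much of a multi-source power field is determined by the singular values of its observation matrix as the coordinate system rotates, when the singular vectors are discarded. It is shown that one number per orientation determines $K\ge5$ generically placed sources up to translation, scaling and quarter turns, with no knowledge of how the energy decays. For Gaussian fields, the full spectrum determines both the locations and the powers. This holds for every source geometry with almost all powers, and for almost every geometry with all powers. Four orientations almost always suffice, however large $K$ is. The exceptional cases cannot be removed: two different four-source fields are exhibited whose singular values agree at every angle.

## I. Introduction

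When the propagation environment is unknown, sources can be localized by arranging power measurements in a matrix and reading the locations from its singular vectors [1], [2]. To treat two sources, Chen and Mitra [1] rotate the coordinate system by an angle $\theta$ and compute the ratio $\rho(\theta)$ of the dominant singular value to the nuclear norm. The maximizer of $\rho$ gives the direction of the line through the sources.

In later work the singular values have kept this auxiliary role. They select a coordinate system in [3], and the rank is used to count the sources in [4]. The locations themselves still come from singular vectors or matrix factors.

This paper asks whether the vectors are needed at all. *Do the singular values, as functions of the rotation angle, determine the sources?* The question is of the same kind as Kac's question about drums [5]. The closest answers concern other invariants. A generic point set is determined by its unlabeled distances [6], and a generic Gaussian mixture by the distribution of the distance between two samples [7]. In contrast, the autocorrelation can fail to determine a point set [8].

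The contributions are the following.

- We show that $\rho$, or the dominant singular value when the sources have arbitrary radial profiles with a cusp, loses smoothness exactly when two generic sources line up with an axis. These unlabeled angles determine $K\ge5$ sources.
- For Gaussian fields, we prove that the ambiguity is always finite, and that it disappears when either the locations or the powers are generic. Four orientations suffice for almost every field.
- We construct a pair of fields that no rotated singular value can distinguish.

Section II fixes the models. Section III treats unknown decay laws, and Section IV treats Gaussian fields. Section V gives the example, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model

Identify the plane with $\mathbb C$. Let $Z=\{z_1,\dots,z_K\}$ be distinct source locations, and put $z_{jk}=z_j-z_k$. The coordinates of source $k$ after rotation by $\theta$ are given by $x_k+iy_k=e^{-i\theta}z_k$.

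Observations are complete and noise-free, so the observation matrix is an integral operator $H_\theta$ on $L^2(\mathbb R)$. Its singular values are $\lambda_1(\theta)\ge\lambda_2(\theta)\ge\cdots$. Two models are considered.

*Separable model.* The kernel of $H_\theta$ is
$$\sum_k\alpha_k\,u(x-x_k)\,u(y-y_k),$$
where the powers $\alpha_k>0$ and the positive unit-norm function $u$ are unknown, and $u'\in L^2$. With equal powers, this is the model of the rotation analysis in [1]. The alignment metric is $\rho=\lambda_1/\sum_k\lambda_k$.

Let $\tau$ be the autocorrelation of $u$, and put
$$A=\operatorname{diag}(\alpha_k),\qquad X=[\tau(x_j-x_k)],\qquad Y=[\tau(y_j-y_k)].$$
Then $\lambda_1^2,\dots,\lambda_K^2$ are the eigenvalues of $M=AXAY$. By the Cauchy–Binet formula, their elementary symmetric functions are
$$e_m(\theta)=\sum_{|I|=|J|=m}\alpha_I\alpha_J\det X_{IJ}\det Y_{IJ},\qquad \alpha_I=\prod_{k\in I}\alpha_k.\tag{1}$$

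For Gaussian $u$, these operators are the rotations of one fixed field. For other $u$ they are an idealization, because $u(x)u(y)$ is not radial. The second model avoids this idealization.

*Radial model.* The kernel of $H_\theta$ is $h(e^{i\theta}(x+iy))$, where
$$h(z)=\sum_k g_k(|z-z_k|).$$
Each source has its own unknown law $g_k$, which is

a) positive and infinitely differentiable on $[0,\infty)$,

b) decaying, in the sense that $\int_0^\infty|g_k^{(m)}(r)|^2\,r\,dr<\infty$ for all $m\ge0$, and

c) sloped at the source, i.e., $g_k'(0)<0$.

Examples are $e^{-ar}$, $(r_0+r)^{-s}$ with $s>1$, and their products.

In both models the singular values have period $\pi/2$. They are unchanged by translations, by quarter turns, and by energy-preserving dilations of the field. Hence $Z$ can at best be recovered up to *equivalence*, that is, up to a map $z\mapsto az+b$ with $a\ne0$ real or purely imaginary.

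Call $Z$ *generic* if its $2K$ real coordinates are algebraically independent over $\mathbb Q$. Almost every $Z$ is generic.

## III. Singularity Analysis for Localization without Energy-decay Models

### A. Singularities at the Bearings

Define the set of *bearings*
$$\Theta(Z)=\{\arg z_{jk}\bmod \pi/2:\ j<k\}.$$
A bearing $\theta_0$ is *simple* if it comes from only one pair $\{j,k\}$. After adding $\pi/2$ to $\theta_0$ if necessary, that pair satisfies $x_j=x_k$ at $\theta_0$.

**Theorem 1** (Singularities of the spectrum).

(a) *In the separable model, $\rho$ is $C^2$ off $\Theta(Z)$. It is not differentiable at any simple bearing.*

(b) *In the radial model, $\lambda_1$ is $C^\infty$ off $\Theta(Z)$. At a simple bearing,*
$$\lambda_1(\theta_0+\epsilon)^2=\Lambda(\epsilon)-\frac{\pi^2}{30}\,g_j'(0)\,g_k'(0)\,v(y_j)\,v(y_k)\,|z_{jk}|^5|\epsilon|^5+o(|\epsilon|^5).\tag{2}$$
*Here $\Lambda$ is $C^\infty$, and $v$ is the unit-norm dominant right singular function of $H_{\theta_0}$, which is everywhere positive. In particular, $\lambda_1$ is not $C^5$ at $\theta_0$.*

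The decay laws and the powers affect the size of each singularity, but not its position. The peak of $\rho$ used in [1] is the case $K=2$ of part (a).

### B. Recovery from Unlabeled Bearings

The data do not say which pair produced a bearing, or with which of the two axes that pair is aligned. For five or more sources, both can be inferred.

**Lemma 1** (Unlabeled bearing rigidity). *Let $Z$ be generic with $K\ge5$. If $|Z'|\le K$ and $\Theta(Z)\subseteq\Theta(Z')$, then $Z'$ is equivalent to $Z$.*

The proof follows the strategy of Boutin and Kemper for distances [6]. Their determinantal relation is replaced by the classical relation among the six slopes of a quadrangle, which is studied in [9].

**Theorem 2** (Localization from one number per angle). *Let $Z$ be generic with $K\ge5$, and let a second field have at most $K$ sources, at arbitrary locations $Z'$. Suppose that either*

(a) *both fields follow the separable model and have the same function $\rho$, or*

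(b) *both fields follow the radial model and have the same function $\lambda_1$.*

*Then $Z'$ is equivalent to $Z$. The two fields need not have the same powers or decay laws.*

*Proof.* All bearings of a generic $Z$ are simple. By Theorem 1, the observed function is singular on $\Theta(Z)$ and regular off $\Theta(Z')$. Hence $\Theta(Z)\subseteq\Theta(Z')$, and Lemma 1 applies. ∎

The bearings alone do not suffice for three or four sources. Replacing a vertex of a triangle by its orthocenter preserves $\Theta$. So does replacing a quadrangle by its reciprocal figure [10].

## IV. Spectral Identifiability in Gaussian Fields

### A. Locations and Powers

Consider the separable model with $u(x)=(2\gamma/\pi)^{1/4}e^{-\gamma x^2}$, the field simulated in [1]. The unknown $\gamma$ only sets the unit of length. We therefore take $\gamma=2$, so that $\tau(t)=e^{-t^2}$.

Two such fields are *congruent* if a translation and quarter turns carry one to the other. They are *isospectral* if all their singular values agree on some interval of angles. The two fields are not assumed to have the same number of sources.

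**Theorem 3** (Identifiability in Gaussian fields).

(a) *Up to congruence, only finitely many Gaussian fields are isospectral to a given one.*

(b) *If $Z$ is generic, then for all powers $\alpha$, every Gaussian field isospectral to $(Z,\alpha)$ is congruent to it.*

(c) *For every $Z$, the same conclusion holds for all $\alpha$ outside the zero set of a nonzero polynomial.*

Part (b) includes equal powers. Part (c) includes lattices, regular polygons and collinear arrays, for which the bearings carry little information.

The Fourier magnitude has no analogue of (c). For three equally spaced collinear sources, take as powers the coefficients of $(1+aw)(1+bw)$ or those of $(1+aw)(b+w)$. The two fields have the same Fourier magnitude, so that ambiguity persists on an open set of powers.

### B. Number of Orientations

Up to translation, a Gaussian field has $3K-2$ parameters. Each orientation supplies $K$ singular values, whose sum of squares does not depend on the angle. Three orientations therefore supply exactly $3K-2$ numbers. The next result shows that these numbers are independent.

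**Theorem 4** (Four orientations). *Let $K\ge2$. For almost every $K$-source Gaussian field and almost every $(\theta_1,\dots,\theta_4)$, the following hold among Gaussian fields with at most $K$ sources, counted up to congruence.*

(a) *Uncountably many fields have the same singular values at $\theta_1,\theta_2$.*

(b) *At most countably many have the same singular values at $\theta_1,\theta_2,\theta_3$.*

(c) *No other field has the same singular values at all four angles.*

## V. An Isospectral Example

A reflection reverses the sense of $\theta$, so mirror images can normally be told apart. There is, however, an exception.

**Theorem 5** (Isospectral pair). *Place four sources at the corners $z_k=i^kz_0$ of a square, $k=0,1,2,3$. Suppose that $\alpha_0\alpha_2=\alpha_1\alpha_3$. In the separable model with any $u$, the powers $(\alpha_0,\alpha_1,\alpha_2,\alpha_3)$ and $(\alpha_0,\alpha_3,\alpha_2,\alpha_1)$ give the same singular values at every angle.*

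For instance, the Gaussian fields with powers $(1,2,6,3)$ and $(1,3,6,2)$ are isospectral for a square of any size. They are not congruent, since neither list is a cyclic shift of the other. Thus the exceptional sets in Theorem 3(b) and (c) cannot be dropped.

## VI. Conclusions

The rotated singular values, previously used to choose a coordinate system, generically determine the whole source configuration. For five or more sources no decay model is needed. For Gaussian fields the powers are determined as well.

These are identifiability results for exact data, and no robustness to noise is claimed. In particular, the singularity in (2) is weak. The cases $K=3,4$ of Theorem 2 and the classification of all isospectral pairs are not settled here.

## Appendix

### A. Proof of Theorem 1

Let $\theta_0$ be a simple bearing or not a bearing, and put $\epsilon=\theta-\theta_0$. The coordinates $y_l(\theta_0)$ are distinct in both cases. At a simple bearing, write $\delta=x_k-x_j=\pm|z_{jk}|\sin\epsilon$.

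*1) Separable model.* The function $\tau$ is positive and $C^2$. Hence $M$ is a $C^2$ matrix with positive entries. Its top eigenvalue is simple, so $\lambda_1$ is $C^2$.

The sum of those $\lambda_l$ that are nonzero at $\theta_0$ is also $C^2$ near $\theta_0$, because it is a contour integral of $\sqrt\mu\,\operatorname{tr}(\mu-M)^{-1}$.

Translates of $u$ and $u'$ by distinct amounts are linearly independent, as the Fourier transform shows. Off $\Theta(Z)$, the Gram matrices $X$ and $Y$ are therefore positive definite, and $\rho$ is $C^2$.

At a simple bearing, $Y$ is positive definite and $X$ has rank $K-1$. Since $M$ is similar to $Y^{1/2}AXAY^{1/2}$, only $\lambda_K$ vanishes. Replace the $k$th translate of $u$ by its difference quotient with the $j$th. This gives $\det X=(c+o(1))\delta^2$ with $c>0$. From $\prod_l\lambda_l^2=\det M$ we obtain $\lambda_K=(c'+o(1))|\epsilon|$ with $c'>0$. Hence $1/\rho$ has a corner.

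*2) Radial model: isolating the aligned pair.* Write $W^m$ for the $L^2$ Sobolev space of order $m$. Fix $r_0$ much smaller than every nonzero coordinate difference at $\theta_0$. A smooth radial cutoff gives $g_l(|\cdot|)=s_l+b_l$. Here $s_l\in W^1(\mathbb R^2)$ is radial and supported in the disc of radius $r_0$, and $b_l$ lies in every $W^m(\mathbb R^2)$.

Choose a smooth bump $\psi$ equal to $1$ on $[-2r_0,2r_0]$ and supported in $[-4r_0,4r_0]$. For small $\epsilon$, the map
$$\phi_\epsilon(y)=y+\sum_l\big(y_l(\theta)-y_l(\theta_0)\big)\,\psi\big(y-y_l(\theta_0)\big)$$
is a diffeomorphism. Substitute $\phi_\epsilon(y)$ for $y$ in the kernel and multiply by $\sqrt{\phi_\epsilon'(y)}$. This preserves the singular values and produces
$$\widetilde H_\epsilon=B_\epsilon+\sum_l T_{x_l(\theta)}C_l .$$
Here $T_a$ is translation by $a$, and $C_l$ has the fixed kernel $s_l(x,y-y_l(\theta_0))$. The kernels of $B_\epsilon$ and $T_{-x_l}B_\epsilon$ are $C^\infty$ functions of $\epsilon$ with values in every $W^m(\mathbb R^2)$.

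Expand $\widetilde H_\epsilon^{T}\widetilde H_\epsilon$. A kernel in $W^1(\mathbb R^2)$ maps $L^2$ to $W^1$. Hence every term containing $B_\epsilon$ is a $C^\infty$ family of operators $L^2\to W^1$.

The term $C_l^{T}T_{x_n-x_l}C_n$ is constant if $l=n$. It vanishes, by disjointness of supports, if $x_l(\theta_0)\ne x_n(\theta_0)$. Only at a bearing is anything left, namely
$$E(\delta)=C_j^{T}T_\delta C_k+C_k^{T}T_{-\delta}C_j .$$

Since $h>0$, the top eigenvalue of $H_{\theta_0}^TH_{\theta_0}$ is simple, and both dominant singular functions are positive almost everywhere [11, Thm. XIII.43]. The right one, $v$, is the integral of the kernel against the left one, divided by $\lambda_1$. It is therefore continuous and everywhere positive.

A simple isolated eigenvalue of a smooth self-adjoint family is smooth, and so is its normalized eigenvector [12]. This proves that $\lambda_1$ is $C^\infty$ off $\Theta(Z)$.

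*3) Radial model: the singular term.* The Fourier transform of $e^{-|z|}$ is $2\pi(1+|\omega|^2)^{-3/2}$. The function $s_l+g_l'(0)e^{-|z|}$ has zero radial slope at the origin, so its derivatives up to order three are integrable. By the Riemann–Lebesgue lemma,
$$\hat s_l(\omega)=(c_l+o(1))|\omega|^{-3}\quad(|\omega|\to\infty),\qquad c_l=-2\pi g_l'(0).$$

For real $f$, the Fourier transform of $C_lf$ is the real even function
$$a_l(\xi;f)=\frac1{2\pi}\int\hat s_l(\xi,\eta)\,\hat f(\eta)\,e^{i\eta y_l(\theta_0)}\,d\eta .$$
Put $\langle\xi\rangle=(1+\xi^2)^{1/2}$. The Cauchy–Schwarz inequality gives
$$|a_l(\xi;f)|\le C\min\Big\{\langle\xi\rangle^{-3/2}\|f\|_{W^{-1}},\ \langle\xi\rangle^{-5/2}\|f\|_{L^2},\ \langle\xi\rangle^{-3}\|f\|_{W^1}\Big\}.\tag{3}$$
For $f\in W^1$, dominated convergence gives $|\xi|^3a_l(\xi;f)\to c_lf(y_l)$ as $|\xi|\to\infty$. By Plancherel's theorem,
$$\langle E(\delta)f,f\rangle=\frac1\pi\int\cos(\delta\xi)\,a_j(\xi;f)\,a_k(\xi;f)\,d\xi .$$

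Write $\cos t=1-t^2/2+R(t)$. By polarization and the first two bounds in (3), the part $1-t^2/2$ contributes a smooth family of operators $L^2\to W^1$. Add it to the smooth terms of step 2, and let $(\Lambda_0(\epsilon),v_\epsilon)$ be the top eigenpair of the sum. Then $v_0=v$. The eigenvalue equation shows that $v_\epsilon$ is smooth with values in $W^1$.

Since $|R(t)|\le C|t|^3$, the remaining operator has norm $O(|\epsilon|^3)$ on $L^2$. First-order perturbation theory yields
$$\lambda_1^2=\Lambda_0(\epsilon)+\frac1\pi\int R(\delta\xi)\,a_j(\xi;v_\epsilon)\,a_k(\xi;v_\epsilon)\,d\xi+O(\epsilon^6).$$

Now write $R(t)=t^4/24+R_1(t)$. By the third bound in (3), the term $t^4/24$ contributes a smooth function of $\epsilon$. In the other term, substitute $t=|\delta|\xi$. Dominated convergence shows that it equals
$$\frac{|\delta|^5}{\pi}\Big(c_jc_k\,v(y_j)v(y_k)\int_{\mathbb R}\frac{R_1(t)}{t^6}\,dt+o(1)\Big).$$
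Four integrations by parts turn the integral into $\frac1{120}\int_{\mathbb R}(\cos t-1)t^{-2}dt=-\pi/120$. This proves (2). ∎

### B. Proof of Lemma 1

Regard pairs of sources as edges, and call the six edges on four sources a *quadrangle*. Put $\beta_{jk}=z_{jk}/\bar z_{jk}$. Two edges have the same bearing exactly when their values of $\beta$ agree up to sign.

*1) Relations among six edges.* Take any four distinct points, translated so that $z_4=0$. For distinct $j,k\le3$ we have $(\beta_{j4}-\beta_{jk})\bar z_j=(\beta_{k4}-\beta_{jk})\bar z_k$. Multiplying these equations around the triangle gives $P(\beta)=0$, where
$$P=(\beta_{14}-\beta_{12})(\beta_{24}-\beta_{23})(\beta_{34}-\beta_{13})-(\beta_{24}-\beta_{12})(\beta_{34}-\beta_{23})(\beta_{14}-\beta_{13}).$$
When expanded, $P$ has twelve monomials with coefficients $\pm1$, one for each path through all four vertices.

Now take any graph with at most six edges that is not a quadrangle. It has no subgraph of minimum degree three. So it can be built by adding vertices one at a time, each joined to at most two earlier ones. Near a generic configuration, moving the new vertex varies the directions of its new edges freely. The attainable direction vectors thus have nonempty interior. Consequently, for generic $Z$, the numbers $\beta_e$ on such a graph are algebraically independent over $\mathbb Q$.

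*2) Recovering the labels.* By step 1, $Z$ has $\binom K2$ distinct bearings. Hence $|Z'|=K$, and there is a bijection $\pi$ of edges with $\beta'_e=s_e\beta_{\pi(e)}$, where $s_e=\pm1$.

Every quadrangle of $Z'$ satisfies $P=0$, so $\pi$ maps quadrangles to quadrangles. Since $K\ge5$, the triangles are exactly the three-edge intersections of two quadrangles. Thus $\pi$ maps triangles to triangles, and adjacent edges to adjacent edges.

Four or more pairwise adjacent edges have a common vertex. So $\pi$ maps the edges at a vertex onto the edges at a vertex, and is induced by a relabeling of the sources. We may therefore assume that $\beta'_e=s_e\beta_e$.

*3) Recovering the signs.* On a quadrangle of $Z$, any five of the $\beta_e$ are independent. The relations among all six are therefore the multiples of one irreducible polynomial, which involves every variable. That polynomial divides $P$, which has degree one in each variable, so it is $P$ up to a constant.

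Since $P(s\beta)=0$ too, the polynomial $P(s\,\cdot)$ equals $\pm P$. Comparing the monomials of the paths $abcd$ and $bcda$ gives $s_{ab}=s_{ad}$. Hence all the signs are equal.

Multiplying $Z'$ by $i$ if necessary makes every sign $+1$, so that corresponding edges are parallel. A translation and a real scaling give $z_1'=z_1$ and $z_2'=z_2$. Each remaining point is then the intersection of the same two lines in both configurations. ∎

### C. Proof of Theorem 3

*1) Spectral invariants.* The $e_m$ are analytic in $\theta$, so isospectral fields have the same $e_m$ at all angles. Extend (1) to complex $\alpha$ as a polynomial. If $\alpha$ has support $I$, then $e_m=0$ for $m>|I|$, while
$$e_{|I|}=\alpha_I^2\det X_{II}\det Y_{II}\not\equiv0.\tag{4}$$
Thus the functions $e_m$ determine the size of the support, and in particular the number of sources.

Put $\zeta=e^{-2i\theta}$ and $G_{jk}=e^{-|z_{jk}|^2/2}$. Then
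$$X_{jk}=G_{jk}\,e^{-\operatorname{Re}(\zeta z_{jk}^2)/2},\qquad Y_{jk}=G_{jk}\,e^{\operatorname{Re}(\zeta z_{jk}^2)/2}.$$
For a pair $I=\{j,k\}$, write $z_I=\pm z_{jk}$. Put $G_{IJ}=\prod_{j\in I,\,l\in J}G_{jl}$. Expanding (1) gives
$$e_1=\sum_{j,k}\alpha_j\alpha_kG_{jk}^2,\qquad e_2=\text{const}-2\sum_{|I|=|J|=2}\alpha_I\alpha_JG_{IJ}\cosh\operatorname{Re}(\zeta z_Iz_J).$$

The functions $e^{\operatorname{Re}(\zeta w)}$, for distinct $w$, are linearly independent. Indeed, they continue to $\exp((w\zeta+\bar w/\zeta)/2)$, and any finitely many of these grow at different rates along a suitable ray. Hence $e_2$ determines the formal sum
$$\mathcal C=\sum_{|I|=|J|=2}\alpha_I\alpha_JG_{IJ}\,[z_Iz_J],\tag{5}$$
where the symbols $[w]$ are independent except that $[w]=[-w]$.

Finally, put $r_m=\alpha_{m+1}/\alpha_m$, with $r_K=0$. Let $\Phi_m=\det X_{II}\det Y_{II}$ for $I=\{1,\dots,m\}$. By (1),
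$$e_m=(\alpha_1\cdots\alpha_m)^2\,(\Phi_m+r_m\Psi_m),\tag{6}$$
where $\Psi_m$ is a polynomial in the ratios $r_l$, with coefficients analytic in the locations.

The theorem is immediate for $K=1$. For $K=2$, (5) determines $\pm z_{12}^2$ and $\alpha_1\alpha_2$, and then $e_1$ determines $\{\alpha_1,\alpha_2\}$. Assume from now on that $K\ge3$. Primes refer to a second field.

*2) Finite ambiguity.* Let $D=\{z_{jk}:j\ne k\}$. For positive powers nothing cancels in (5), so the product sets satisfy $D'D'=DD$. In particular, every $(z'_{jk})^2$ lies in $DD$. Up to translation, $Z'$ therefore belongs to a finite list that depends only on $Z$.

Fix such a $Z'$. Let $V\subset\mathbb C^K\times\mathbb C^K$ be the algebraic set of pairs $(\alpha,\alpha')$ with $e_m\equiv e'_m$ for all $m$. The polynomials $e_m(\theta)$ are homogeneous in $\alpha$, and by (4) their only common zero is $0$. Compactness of the unit sphere shows that $\max_{m,\theta}|e_m(\theta)|^{1/2m}$ is comparable to $|\alpha|$. The same holds for $Z'$, so $|\alpha'|$ is comparable to $|\alpha|$ on $V$.

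The projection $(\alpha,\alpha')\mapsto\alpha$ is therefore proper on $V$. Its fibers are compact affine algebraic sets, hence finite. This proves (a). This use of nonzero principal minors follows Friedland's treatment of inverse eigenvalue problems [13].

*3) Generic locations.* The $\binom K2$ numbers $z_{jk}$, $j<k$, are multiplicatively independent. Their images in the real vector space $\mathbb C^*\otimes_{\mathbb Z}\mathbb R$ are thus the vertices of a simplex.

Since $D'D'=DD$, the image of $D'$ has the same convex hull. It has at most $\binom K2$ points, so the edges of $Z'$ and $Z$ correspond bijectively. If $d'$ corresponds to $d$, then $d'^2\in DD$ forces $d'^2=\pm d^2$.

Each triangle of $Z'$ now gives a linear relation among three edges of $Z$, with coefficients in $\{\pm1,\pm i\}$. Those edges must form a triangle, and the coefficients must agree up to sign. After a quarter turn if necessary, we therefore have $D'=D$.

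Write $z'_k-z'_1=z_{a_k}-z_{b_k}$ for $k\ge2$. Any two of these differ by an element of $D$, so they share the index $a$ or the index $b$. It follows that all of them share $a$, or all share $b$. Hence $Z'$ is a translate of $\pm Z$, and we may take $Z'=Z$.

The coefficient of $[z_{jk}^2]$ in (5) is $(\alpha_j\alpha_kG_{jk})^2$. All products $\alpha_j\alpha_k$ with $j\neq k$ are thus determined, and so are the positive powers. This proves (b).

*4) Arbitrary locations.* The components of $V$ of dimension less than $K$ project into a proper algebraic set. There are finitely many $Z'$. It therefore suffices to prove the following for each $K$-dimensional component: after a congruence and a relabeling, $Z'=Z$ and $\alpha'=\pm\alpha$ on that component.

Let $N$ be the normalization of the component. We use two standard facts [14]:

- A holomorphic map with finite fibers from a complex space of pure dimension $n$ to $\mathbb C^n$ is open.
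- A meromorphic function without polar divisors on a normal space is holomorphic.

In particular, the map $N\to\mathbb C^K$ is open and proper, hence onto.

Label and translate $Z$ so that $z_1=0$ and $z_2=d$, where $|d|$ is the diameter of $Z$. Put $(a,b)=(2,1)$, and choose $p\in N$ above $\alpha=(a,b,0,\dots,0)$. By (4), $\alpha'$ has exactly two nonzero entries $a',b'$ at $p$. By (5), a congruence and a relabeling place them at $z'_1=0$ and $z'_2=d$.

*Step 1: the locations agree.* Fix $k\ge3$. Consider any sequence tending to $p$ along which $\alpha$ has support $\{1,2,k\}$. Such sequences exist by openness. By (4), along a subsequence $\alpha'$ has a fixed support $\{1,2,l\}$ and $\alpha'_l/\alpha_k\to\kappa$ for some finite $\kappa\ne0$.

Write $z_k=wd$ and $z'_l=w'd$. In (5), divide the arguments of the symbols by $d^2$, discard the symbol $[1]$, and divide the coefficients by $2G_{12}\alpha_k$. In the limit,
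$$ab\,\Gamma(w)\big(a[w]+b[w-1]\big)=\kappa\,a'b'\,\Gamma(w')\big(a'[w']+b'[w'-1]\big)\pmod{[1]},\tag{7}$$
where $\Gamma(w)=\exp\big(-|d|^2(|w|^2+|w-1|^2)/2\big)$. Since $|d|$ is the diameter, neither $[w]$ nor $[w-1]$ equals $[1]$.

Suppose first that $w\ne1/2$. The left side of (7) has two distinct symbols, so $\{w'^2,(w'-1)^2\}=\{w^2,(w-1)^2\}$. Either $w'=w$ and $(a',b')=\sigma(a,b)$, or $w'=1-w$ and $(a',b')=\sigma(b,a)$, for some scalar $\sigma$. Equality of $e_1$ gives $\sigma=\pm1$, and (7) gives $\kappa=\sigma$.

Suppose instead that $w=1/2$. The right side of (7) must then reduce to a multiple of $[1/2]$. It has two symbols unless $w'\in\{-1,2,1/2\}$, and the first two values give $[2]$. So $w'=1/2$, and
$$ab(a+b)=\kappa a'b'(a'+b').$$
Equality of $e_3$ gives $(ab)^2=(\kappa a'b')^2$. Hence $a'+b'=\sigma(a+b)$ with $\sigma=\pm1$. At $p$ we have $e_1=(a+b)^2-2ab(1-G_{12}^2)$, so $a'b'=ab$. The same two alternatives follow, again with $\kappa=\sigma$.

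Because $a\ne\pm b$, the pair $(a',b')$ determines both $\sigma$ and which alternative holds. Neither depends on $k$ or on the sequence. Apply a half turn to $Z'$ about $d/2$ if necessary, and replace $\alpha'$ by $\sigma\alpha'$. Then $Z'=Z$. With matching labels, $\alpha'=\alpha$ at $p$, and $\alpha'_k/\alpha_k\to1$ along every sequence of the above kind.

*Step 2: the ratios of the powers tend to one.* Let $k\ge3$, and let $S$ be an irreducible component of $\{\alpha_k=0\}\subset N$ through $p$. It has dimension $K-1$, so it maps openly to the hyperplane $\alpha_k=0$. It therefore contains sequences as in Step 1 for every $l\ge3$ other than $k$. Hence no $\alpha_l$ or $\alpha'_l$ with $l\ne k$ vanishes identically on $S$.

Equality of $e_K$ gives $\prod_l\alpha_l'^2=\prod_l\alpha_l^2$. So $\alpha_k$ and $\alpha'_k$ vanish to the same order along $S$. Thus $\alpha'_k/\alpha_k$ is holomorphic near $p$, and by Step 1 its value at $p$ is $1$.

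*Step 3: the powers agree.* Fix $\theta\notin\Theta(Z)$. Consider the region where $\log\alpha_1$ and $\log\alpha_2$ lie in small discs about $\log 2$ and $0$, and $|r_2|,\dots,|r_{K-1}|$ are small. This region is convex in the variables $\log\alpha_k$.

By (6), the derivative of the map $(\log\alpha_k)\mapsto(\log e_m(\theta))$ is uniformly close there to a constant matrix. Its first row is proportional to $(a^2+abG_{12}^2,\ b^2+abG_{12}^2,\ 0,\dots,0)$. For $m\ge2$, its $m$th row consists of $m$ twos followed by zeros. This matrix is invertible, so the map is injective on the region.

By openness, $N$ contains nonempty open sets arbitrarily near $p$ on which $\alpha$ lies well inside the region. By Step 2, logarithms can be chosen there so that $\log\alpha'$ is close to $\log\alpha$. Their images differ by a small element of $2\pi i\mathbb Z^K$, and so coincide. Hence $\alpha'=\alpha$ on an open subset of $N$, and therefore on all of $N$. This proves (c). ∎

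### D. Proof of Theorem 4

Normalize $z_1=0$. The fields then form a connected open subset of $\mathbb R^{3K-2}$, and each congruence class is finite. Two orientations define an analytic map to $\mathbb R^{2K-1}$. Its fiber through almost every point has positive dimension, which proves (a).

Three orientations define the analytic map
$$F=\big(e_1,\ (e_m(\theta_n))_{2\le m\le K,\ 1\le n\le3}\big)\in\mathbb R^{3K-2}.$$
We show that its Jacobian is not identically zero when $(\theta_1,\theta_2,\theta_3)=(0,\pi/8,\pi/4)$.

Take logarithms of the outputs, and replace the powers by the variables $t_m=2\log(\alpha_1\cdots\alpha_m)$. Let all the ratios $r_m$ tend to zero. By (6), the derivative tends to that of the functions $t_m+\log\Phi_m(\theta_n)$.

Since $\Phi_m$ depends only on $z_1,\dots,z_m$, the limit is block triangular. Its first diagonal block is $1$. For $m\ge2$, its $m$th diagonal block has the three rows
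$$\big(1,\ \nabla_{z_m}\log\Phi_m(\theta_n)\big),\qquad n=1,2,3.$$
The block determinants are quotients of analytic functions. It suffices to show that none of them vanishes identically.

Move $z_2,\dots,z_{m-1}$ far from each other and from the origin, along a line parallel to none of the six axes. Then $\log\Phi_m(\theta_n)$ converges, together with its gradient in $z_m$, to
$$f_n=\log(1-e^{-2x^2})+\log(1-e^{-2y^2}),\qquad x+iy=e^{-i\theta_n}z_m.$$

Suppose that $\nabla(f_1-f_3)$ and $\nabla(f_2-f_3)$ were everywhere dependent. Near a point of the positive real axis, the normal derivative of $f_1$ blows up, while all the other first derivatives stay bounded. So $f_2-f_3$ would be constant on that axis. However, it tends to $0$ at infinity and to $\log\frac12$ at the origin. The Jacobian is therefore not identically zero.

By analyticity, for almost every triple of angles, $F$ is a local diffeomorphism almost everywhere. Preimages of null sets are then null. By Sard's theorem, almost every field has a regular value as its image, and the fiber over that value is countable. Fields with fewer sources are excluded because $e_K(\theta_1)\ne0$. This proves (b).

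By Theorem 3(b), each noncongruent field in this countable fiber has the same singular values as the true field at only finitely many angles in a period. All but countably many $\theta_4$ avoid these angles. The set of field–angle combinations at which uniqueness fails is a projection of a $\sigma$-compact set, hence measurable. Fubini's theorem now gives (c). ∎

### E. Proof of Theorem 5

Fix $\theta$ and $m$. By (1), $e_m$ is homogeneous of even degree in $\alpha$, and has degree at most two in each power. It is invariant under cyclic shifts of $\alpha$, because these are quarter turns. Put
$$\Delta=e_m(\alpha_0,\alpha_1,\alpha_2,\alpha_3)-e_m(\alpha_0,\alpha_3,\alpha_2,\alpha_1).$$
Then $\Delta$ is invariant under cyclic shifts. It changes sign under $\alpha_1\leftrightarrow\alpha_3$ and under $\alpha_0\leftrightarrow\alpha_2$. Therefore
$$\Delta=(\alpha_0-\alpha_2)(\alpha_1-\alpha_3)\,Q.$$

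The polynomial $Q$ has even degree, has degree at most one in each power, and is invariant under both exchanges. It is thus a linear combination of
$$1,\qquad\alpha_0\alpha_2,\qquad\alpha_1\alpha_3,\qquad(\alpha_0+\alpha_2)(\alpha_1+\alpha_3),\qquad\alpha_0\alpha_1\alpha_2\alpha_3 .$$
Moreover, $Q$ changes sign under a shift by one position. It must therefore be a multiple of $\alpha_0\alpha_2-\alpha_1\alpha_3$, which vanishes by hypothesis. All the $e_m$ agree, and so do the singular values. ∎
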